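# Tight Analysis of Reasoning Shortcut Risk in Neural-Symbolic and Abductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-symbolic (NeSy) predictors and abductive learning (ABL) train a perception model from final labels and a knowledge base, and they can fit those labels with wrong concepts. Yang et al. (2024) bounded the resulting *shortcut risk* by an additive term that persists however well the model is trained. We first determine the exact additive term under their assumptions. We then remove it for factorized perception, in which each symbol is read from its own input, under a much weaker pre-training assumption. The concept loss is bounded through the NeSy loss by an *ambiguity profile* of the knowledge base. For independent concepts a matching lower bound holds for every knowledge base, with constants that depend on neither the rules nor the number of concepts. For example, in multi-digit addition the concept loss is at most a constant times the NeSy loss, whatever the number of digits. The upper bounds extend to ABL with any distance function.

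## 1. Introduction

Neural-symbolic learning (Manhaeve et al., 2018; Xu et al., 2018) and abductive learning (Zhou, 2019) combine a learned perception model with a symbolic knowledge base. Since only final labels are observed, training can end in a *reasoning shortcut*, where the labels are right and the concepts are wrong (Marconato et al., 2023).

Yang et al. (2024) measure this failure by the shortcut risk $R_s$, the concept loss minus the empirical NeSy loss. Under label smoothing or pre-training, their main theorem gives
$$R_s=\mathcal O\big(\ln(C-D_{KB})+\gamma+1/\sqrt N\big).$$
Here $C$ is the number of concept vectors, $C-D_{KB}$ is the mean number consistent with a label, $\gamma$ depends on the hypothesis space, and $N$ is the sample size. The bound does not vanish even with zero training loss and unlimited data. Moreover, $C$ is exponential in the number $k$ of symbols. The bound therefore typically grows linearly in $k$, and its pre-training assumption makes every wrong concept vector exponentially unlikely on every input.

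In this paper we ask how large the concept loss can be when the NeSy loss is at most $t$. For factorized perception, the answer comes from a symbolic experiment. Blur some symbols, so that each is known only up to a set of values. Let $\Gamma(t)$ be the largest expected number of symbols that can be blurred while leaving at most $t$ nats of uncertainty about the label. Up to constant factors, the worst concept loss lies between $\Gamma(t)$ and $\Gamma(\theta t)$, where $\theta>1$ can be chosen as close to $1$ as desired. The upper bound allows any concept distribution, and the lower bound assumes independent concepts.

Our contributions are as follows.

(i) We find the exact worst-case expected shortcut risk in the setting of Yang et al. (Theorem 4.2).

(ii) We prove upper and lower bounds for factorized perception that match for each knowledge base (Theorems 4.4 and 4.5). This is our main result. It yields a finite-sample bound with no additive term (Theorem 4.6).

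(iii) We extend the upper bound to ABL without assuming that abduction is accurate (Theorem 5.1).

## 2. Problem Setting and Preliminary

### 2.1. Problem Setting

An input $x$ has a true concept $z=g(x)$ in a finite set $\mathcal Z$ of size $C$. The law of $z$ is $\mu$. The knowledge base determines the label $y=\sigma(z)$, and $A_y=\sigma^{-1}(y)$ is the set of candidates for $y$. A model $f$ outputs a distribution $f(\cdot|x)$ on $\mathcal Z$. The learner sees $N$ independent copies of $(x,y)$. A hat denotes an average over this sample. Entropies are in nats.

A task is **factorized** if:

- $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$, $x=(x_1,\dots,x_k)$ and $z_j=g_j(x_j)$;
- given $z$, the $x_j$ are independent, and the law of $x_j$ depends only on $z_j$.

MNIST-Addition is the standard example. We assume $2\le|\mathcal Z_j|\le q$ and that every symbol $a\in\mathcal Z_j$ has marginal probability $\mu_j(a)>0$. The symbols may be dependent, and some combinations may never occur.

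A model for such a task is **factorized** if $f(z'|x)=\prod_j f_j(z'_j|x_j)$. Its confusion matrices are
$$Q_j(c|a)=\mathbb E[f_j(c|x_j)\mid z_j=a].$$

### 2.2. Neural-symbolic Learning

The NeSy loss is $\ell_f(x,y)=-\ln f(A_y|x)$, with mean $\mathcal L_{nesy}$ and sample average $\hat{\mathcal L}_{nesy}$. For a class $\mathcal F$ chosen independently of the sample, let
$$\hat R(\mathcal F)=\mathbb E_{\varsigma}\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\varsigma_i\,\ell_f(x^{(i)},y^{(i)}),$$
where the $\varsigma_i$ are independent uniform signs. We assume that such suprema are measurable.

### 2.3. Abductive Learning

ABL uses a distance function to choose a pseudo-label $\bar z\in A_y$. As in Yang et al., we describe this choice by a distribution $\Phi$ on $A_y$ that may depend on $x$, $y$ and $f$. The ABL loss is $\mathbb E_{\bar z\sim\Phi}[-\ln f(\bar z|x)]$, with mean $\mathcal L_{ABL}$ and sample average $\hat{\mathcal L}_{ABL}$.

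## 3. Reasoning Shortcuts and Knowledge Base

### 3.1. Reasoning Shortcut Risk

**Definition 3.1** (Shortcut risk; Yang et al., 2024). Let $\mathcal L=\mathbb E[-\ln f(z|x)]$ be the concept loss. Then
$$R_s=\mathcal L-\hat{\mathcal L}_{nesy},\qquad R_s^{ABL}=\mathcal L-\hat{\mathcal L}_{ABL}.$$

For fixed $f$ we have $\mathbb E[R_s]=\mathcal L-\mathcal L_{nesy}$. For a factorized model we also count the mistakes that no renaming of its outputs can repair:
$$\mathrm{Err}(f)=\sum_{j=1}^k\ \min_{\tau:\mathcal Z_j\to\mathcal Z_j}\Pr\big(\tau(z_j')\ne z_j\big),\qquad z_j'\sim f_j(\cdot|x_j).$$

### 3.2. Complexity of the Knowledge Base

The complexity used by Yang et al. is $D_{KB}=C-\mathbb E|A_y|$. Write $m=C-D_{KB}$ and $\hat m=C-\hat D_{KB}$. Two examples show what this count misses.

**Example 3.1.** *On $k$ uniform bits, the rules $y=z_1$ and $y=z_1\oplus\dots\oplus z_k$ have the same $D_{KB}$. The first ignores $k-1$ bits. Under the second, doubt about any bit creates doubt about the label.*

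**Example 3.2.** *Adding two uniform $n$-digit numbers gives $m\ge10^n/2$. Although there are many candidates, uncertainty about the sum grows in proportion to the number of uncertain digits.*

We therefore measure how uncertainty about symbols passes to the label. A **blur** is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of independent random partitions of $\mathcal Z_1,\dots,\mathcal Z_k$, drawn independently of $z$. Let $\pi_j(z_j)$ be the block containing $z_j$, and call $\pi(z)=\prod_j\pi_j(z_j)$ the cell of $z$. Put
$$\mathrm{amb}(\pi)=\mathbb E\,\#\{j:|\pi_j(z_j)|>1\},$$
$$h(\pi)=H\big(y\mid\pi,\pi(z)\big)=\mathbb E\big[-\ln\mu(A_y\mid\pi(z))\big].$$

**Definition 3.2** (Ambiguity profile and slope).
$$\Gamma(t)=\max\{\mathrm{amb}(\pi):h(\pi)\le t\},\qquad \Lambda=\max_{\pi}\frac{\mathrm{amb}(\pi)}{h(\pi)}\in(0,\infty].$$
The second maximum is over deterministic blurs with $\mathrm{amb}(\pi)>0$.

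The first maximum exists by compactness. Both quantities depend only on $\sigma$ and $\mu$. Since $\mathrm{amb}$ and $h$ are averages over the value of $\pi$, we have $\Gamma(t)\le\Lambda t$ whenever $\Lambda$ is finite.

If $\mu$ has full support, a deterministic blur has $h=0$ exactly when $\sigma$ is constant on its cells. In that case $\Lambda$ is finite unless some position has two symbols that are interchangeable in every context.

**Definition 3.3** (Marginal bound). Let $\beta$ be the smallest positive value of $\mu(z_j=a\mid B)$ over all $j$, all $a$, and all product sets $B$ with $\mu(B)>0$.

For independent concepts, $\beta=\min_{j,a}\mu_j(a)$. Our upper bounds involve only $\ln(1/\beta)$.

## 4. Analysis of NeSy Reasoning Shortcut Risk

We begin with general tasks and the two assumptions of Yang et al.

**Definition 4.1** (Label smoothness and pre-training).

- $\mathcal F_\eta$ contains all $f$ with $\max_{z'}f(z'|x)\le\eta\min_{z'}f(z'|x)$ for every $x$. For this class set $\lambda=\eta$ and $W=3\ln\eta$.
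- For $0<\epsilon<1/(C-1)$, $\mathcal F_\epsilon$ contains all $f$ with $f(z'|x)\le\epsilon$ for every $x$ and $z'\ne g(x)$. For this class set $\lambda=\epsilon/(1-(C-1)\epsilon)$ and $W=-\ln(1-(C-1)\epsilon)$.

The argument of Yang et al. gives $\mathbb E[R_s]\le\frac12\ln m+\gamma$, with $\gamma=\ln\eta+\frac12\ln C$ for the first class and $\gamma=(C-1)\lambda^2/2$ for the second. The exact answer is the following.

**Theorem 4.2** (Exact additive bound). *Over either class,*
$$\max_f\mathbb E[R_s]=\mathbb E\ln\big(1+\lambda(|A_y|-1)\big)\le\ln\big(1+\lambda(m-1)\big)\le\tfrac12\ln m+\gamma .$$
*For any subclass $\mathcal F$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_s\le\ln\big(1+\lambda(\hat m-1)\big)+2\hat R(\mathcal F)+3W\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

The earlier finite-sample bound adds a term of order $C/\sqrt N$ to $\hat m$. No such term is needed.

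Further progress needs structure in the model. Consider the member of $\mathcal F_\epsilon$ that gives mass $\epsilon$ to each wrong candidate in $A_y$ and the rest to $z$. It has $\mathcal L_{nesy}=0$, yet $\mathcal L>0$ whenever $m>1$. We show that factorization supplies enough structure, and that it lets us weaken the assumption.

**Definition 4.3** (Weak pre-training). For $0<\alpha\le\rho<1$, let $\mathcal F_{\alpha,\rho}$ contain the factorized models such that, for all $j$ and $a$,
$$f_j(z_j|x_j)\ge\alpha\ \text{ almost surely},\qquad Q_j(a|a)\ge\rho .$$
Set
$$\omega=\frac{\ln(1/\alpha)}{(1-\alpha)\rho},\qquad G=8\omega\Big(2+\ln\frac1\beta\Big).$$

The first condition keeps the loss finite, and mixing each output with the uniform distribution enforces it for small $\alpha$. The second concerns only average accuracy on each symbol, and $\rho$ may be below chance. Factorized members of $\mathcal F_\eta$ satisfy both with $\alpha=\rho=1/(1+(q-1)\eta)$. Factorized members of $\mathcal F_\epsilon$ do so with $\alpha=\rho=1-(C-1)\epsilon$.

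For $s\in(0,1)$ define
$$\theta_s=1+\frac{s\ln(1/(s\beta))}{1-s+s\ln s}.$$
Then $\theta_s\to1$ as $s\to0$, and $\theta_{1/4}\le2+\ln(1/\beta)$.

**Theorem 4.4** (Upper bound). *Consider any factorized task and any $s\in(0,1)$.*

*(i) Every factorized model satisfies*
$$\mathrm{Err}(f)\le\frac2s\,\Gamma(\theta_s\mathcal L_{nesy}).$$

*(ii) Every $f\in\mathcal F_{\alpha,\rho}$ satisfies*
$$\mathcal L\le\frac{2\omega}{s}\,\Gamma(\theta_s\mathcal L_{nesy}).$$
*In particular, if $\Lambda<\infty$, then $\mathcal L\le G\Lambda\,\mathcal L_{nesy}$.*

Part (i) needs no smoothing or pre-training. When $\Lambda$ is finite, it says that a model with small loss is close to a renaming of the true symbols. Part (ii) shows that weak pre-training excludes the wrong renamings.

For the converse, let $\zeta=\min_j\min_{a\ne c}\mu_j(a)/(\mu_j(a)+\mu_j(c))$. It equals $1/2$ for uniform symbols.

**Theorem 4.5** (Lower bound for every knowledge base). *Consider any factorized task in which $\mu$ is a product measure and the law of $x_j$ given $z_j$ has no atoms. For every $t\ge0$:*

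*(i) Some factorized model has $\mathcal L_{nesy}\le t$ and $\mathrm{Err}(f)\ge\zeta\,\Gamma(t)$.*

*(ii) Some $f\in\mathcal F_{\alpha,\rho}$ has $\mathcal L_{nesy}\le t$ and $\mathcal L\ge(1-\rho)\zeta\,\Gamma(t)$.*

For such a task with uniform symbols, the two theorems give
$$\frac{1-\rho}{2}\,\Gamma(t)\ \le\ \sup\{\mathcal L:f\in\mathcal F_{\alpha,\rho},\ \mathcal L_{nesy}\le t\}\ \le\ \frac{2\omega}{s}\,\Gamma(\theta_st).$$
Likewise, the best constant in $\mathcal L\le\text{const}\cdot\mathcal L_{nesy}$ lies between $\frac{1-\rho}2\Lambda$ and $8\omega(2+\ln q)\Lambda$. The gaps depend on neither $k$ nor the rules.

The order of $\omega$ is optimal when $\alpha=\rho\to0$. For the XOR of two uniform bits, $\Lambda=2/\ln2$. The model with $f_j(z_j|x_j)=\rho$ has $\mathcal L=2\ln(1/\rho)$ and $\mathcal L_{nesy}=-\ln(1-2\rho(1-\rho))$, so $\mathcal L/\mathcal L_{nesy}\sim\omega$.

**Theorem 4.6** (Finite-sample shortcut risk). *Let $\mathcal F\subseteq\mathcal F_{\alpha,\rho}$ and*
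$$\Delta_N=2\hat R(\mathcal F)+3k\ln(1/\alpha)\sqrt{\frac{\ln(2/\delta)}{2N}}.$$
*With probability at least $1-\delta$, for all $f\in\mathcal F$ and $s\in(0,1)$,*
$$R_s\le\frac{2\omega}s\,\Gamma\big(\theta_s(\hat{\mathcal L}_{nesy}+\Delta_N)\big)-\hat{\mathcal L}_{nesy}.$$
*If $\Lambda<\infty$, then on the same event*
$$R_s\le(G\Lambda-1)\,\hat{\mathcal L}_{nesy}+G\Lambda\,\Delta_N .$$

The last bound tends to zero with the training loss and $\Delta_N$. Both $\ln(C-D_{KB})$ and $\gamma$ have disappeared. All proofs are in Appendix B.

## 5. Analysis of ABL

Yang et al. obtain a small ABL shortcut risk by assuming that abduction selects each wrong candidate with probability at most $\kappa$. In our setting, accurate abduction follows from a small loss. Let $H_\Phi$ and $\hat H_\Phi$ be the population and sample averages of the entropy of $\Phi$, and let $d_H$ be the Hamming distance.

**Theorem 5.1.** *Let $\Lambda<\infty$, and let the distance function be arbitrary.*

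*(i) On the event of Theorem 4.6, every $f\in\mathcal F$ satisfies*
$$R_s^{ABL}\le G\Lambda\big(\hat{\mathcal L}_{ABL}-\hat H_\Phi+\Delta_N\big)-\hat{\mathcal L}_{ABL}.$$

*(ii) For every $f\in\mathcal F_{\alpha,\rho}$, the pseudo-labels satisfy*
$$\mathbb E\,d_H(\bar z,z)\le\big(1+(e-1)G\Lambda\big)\big(\mathcal L_{ABL}-H_\Phi\big).$$

## 6. Related Work

**Neural-symbolic Learning.** The closest results on passing from label loss to concept error are those of Wang et al. (2023). For one shared classifier with label error $t\to0$, they bound the error per symbol by $\mathcal O(t^{1/k})$ under one unambiguity condition, and by $\mathcal O(t)$ under two. These conditions exclude XOR. For several classifiers they also assume risks bounded away from one, a precursor of our condition on $\rho$. Summed over positions, their semantic-loss bound has slope of order $k$. Ours has slope of order $\Lambda$, which can be constant, and it holds at every loss level.

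Tsamoura et al. (2025) express the worst class-specific risk, given the zero-one label risk, as a nonlinear program over confusion matrices. We also pass to confusion matrices. Our theorems evaluate the corresponding worst case for the logarithmic loss, uniformly in $k$. He & Li (2025) characterize learnability by the uniqueness of a constraint solution, for models that already cluster the symbols perfectly.

**Reasoning Shortcuts.** Marconato et al. (2023) characterize shortcuts among optimal models, and Takemura et al. (2026) study the complexity of detecting and repairing them. Marconato et al. (2025) survey the area. The shortcut risk and the assumptions in Definition 4.1 are due to Yang et al. (2024). We know of no earlier bound on this risk that is tight for each knowledge base.

**Noise and Erasures.** Comparing noise with erasures is an idea from information theory. Samorodnitsky (2016) and Polyanskiy & Wu (2017) do so for entropy and mutual information, and Samorodnitsky (2020) for norms on the Boolean cube. Lemma B.3 is a comparison of this kind for the log-probability that a label survives noise. That quantity can be much smaller than the label's conditional entropy given the noisy input. For the identity rule on uniform bits with flip probability $p$, the two are about $kp$ and $kp\ln(1/p)$. Our proof adapts the sequential coupling of Marton (1986) and uses correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007).

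## 7. Case Study

We evaluate the bounds analytically on three factorized tasks with independent uniform symbols.

**Proposition 7.1.** *Let $f\in\mathcal F_{\alpha,\rho}$.*

*(i) For the addition of two $n$-digit numbers, $\Lambda\le2/\ln2$. Hence, for every $n$,*
$$\mathcal L\le100\,\omega\,\mathcal L_{nesy}.$$

*(ii) For the sum of $k$ single digits, $\Lambda\ge k/\ln(9k+1)$, but $\Gamma(t)\le e^{4t}-1$ for every $k$.*

*(iii) Consider any nonconstant rule on $k$ bits. Suppose that all $Q_j$ coincide, as they do when one network reads identically distributed inputs. Then*
$$\mathcal L\le32\,\omega\,\frac{\ln C}{\ln C-\ln(C-D_{KB})}\,\mathcal L_{nesy}.$$

In (i), the bound of Yang et al. is at least $\frac12\ln(10^n/2)$ under either of their assumptions. Part (ii) shows that the full profile can be far more informative than its slope. Part (iii) is stated in the original measure $D_{KB}$, which now multiplies the loss.

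## 8. Conclusion

For general perception models, the shortcut risk has an additive term, which we determined exactly. For factorized models, the concept loss is controlled by the NeSy loss through the ambiguity profile. With independent concepts, this control is tight up to constants for every knowledge base. A matching characterization for dependent concepts remains open.

## A. Limitations

The results after Theorem 4.2 require a factorized task and model. They do not cover concepts that are all read from one shared image, as in BDD-OIA. As in Yang et al., the assumption on the hypothesis space must hold for the trained model, and optimization is not analyzed. Our lower bounds concern population losses, so we do not claim that $\Delta_N$ is optimal. We give no efficient algorithm for computing $\Gamma$ in general.

## B. Theorem Proof

We use two standard facts. First, a distribution $\nu$ supported on a set $A$ satisfies
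$$\mathrm{KL}(\nu\|\nu')\ge-\ln\nu'(A),\tag{1}$$
with equality for $\nu=\nu'(\cdot\mid A)$.

Second, consider a class of functions with values in a common interval of length $W$ and empirical Rademacher complexity $\hat R$. By Mohri et al. (2018, Theorem 3.3), with probability at least $1-\delta$ every member $v$ satisfies
$$\mathbb Ev\le\hat{\mathbb E}v+2\hat R+3W\sqrt{\ln(2/\delta)/(2N)}.\tag{2}$$

### B.1. Proof of Theorem 4.2

In both classes, $f(z'|x)\le\lambda f(z|x)$ for $z'\ne z=g(x)$. With $u(y)=\ln(1+\lambda(|A_y|-1))$, this gives
$$-\ln f(z|x)\le\ell_f(x,y)+u(y).\tag{3}$$
Equality holds for the model proportional to $1$ at $z$ and to $\lambda$ elsewhere, which belongs to the class. This proves the formula for the maximum. The next inequality is Jensen's.

For $\mathcal F_\eta$, the last inequality follows from $1+\eta(m-1)\le\eta m\le\eta\sqrt{mC}$. For $\mathcal F_\epsilon$, Cauchy–Schwarz gives
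$$1+\lambda(m-1)\le\sqrt m\,\sqrt{1+(m-1)\lambda^2}\le\sqrt m\,e^{(C-1)\lambda^2/2}.$$

For the finite-sample bound we apply (2) to the functions $\ell_f+u$. Adding the fixed function $u$ does not change the Rademacher complexity. It remains to check their range.

- In $\mathcal F_\eta$, all probabilities lie in $[1/(C\eta),\eta/C]$, so $|\ell_f-\ln(C/|A_y|)|\le\ln\eta$. Also $0\le u-\ln|A_y|\le\ln\eta$. Hence $\ell_f+u\in[\ln C-\ln\eta,\ \ln C+2\ln\eta]$.
- In $\mathcal F_\epsilon$, we have $\ell_f\le-\ln(1-(C-|A_y|)\epsilon)$ and $u=\ln(1-(C-|A_y|)\epsilon)+W$. Hence $\ell_f+u\in[0,W]$.

Now combine (3), (2) and $\hat{\mathbb E}u\le\ln(1+\lambda(\hat m-1))$. ∎

### B.2. Proof of Theorem 4.4

We represent each confusion matrix by a random map, and then compare the noise caused by these maps with the blur formed by their fibres. The first lemma is the usual correlated sampling construction.

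**Lemma B.1.** *For a stochastic matrix $Q$ on a finite set $S$, there is a random map $\varphi:S\to S$ such that, for all $a,a',c$,*
$$\Pr(\varphi(a)=c)=Q(c|a),\qquad\Pr(\varphi(a)=\varphi(a')=c)\ge\tfrac12\min\{Q(c|a),Q(c|a')\}.$$

*Proof.* Draw independent uniform points $(c_i,u_i)\in S\times[0,1]$. Say that $a$ accepts point $i$ if $u_i<Q(c_i|a)$. Let $\varphi(a)$ be the symbol of the first point that $a$ accepts. This has law $Q(\cdot|a)$.

The first point accepted by $a$ or $a'$ is uniform on a set of total length at most $2$. The part of this set that has symbol $c$ and is accepted by both has length $\min\{Q(c|a),Q(c|a')\}$. ∎

Let $\xi(v)=v\ln v-v+1$, with $\xi(0)=1$. This function is nonnegative and decreases on $[0,1]$. For distributions $r\ll P$, we have $\mathrm{KL}(r\|P)=\sum_wP(w)\,\xi(r(w)/P(w))$. Define
$$\xi_s(v)=s\,\xi\big(\min\{v/s,1\}\big)+(1-s)\,\xi\Big(\frac{(v-s)_+}{1-s}\Big),\qquad K=\frac{1-s}{\xi(s)}=1+\frac{s\ln(1/s)}{\xi(s)}.$$

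**Lemma B.2.** *For all $v\ge0$,*
$$(s-v)_+\le\frac{s}{\xi(s)}\,\xi(v),\qquad\xi_s(v)\le K\xi(v).$$

*Proof.* For $v\le s$ we have $\xi(v)\ge\xi(s)$ and $\xi_s(v)=\xi(v)+v\ln(1/s)$. Both claims follow in this range.

For $v\ge s$ the first claim is trivial. Let $F=K\xi-\xi_s$ on $[s,\infty)$. Then $F(s)=F(1)=F'(1)=0$, and
$$F''(v)=\frac Kv-\frac1{v-s}.$$
This is negative on $(s,v_0)$ and positive on $(v_0,\infty)$, where $v_0=Ks/(K-1)$. If $v_0\ge1$, strict concavity on $[s,1]$ would force $F(s)<0$. Thus $v_0<1$. Convexity gives $F\ge0$ on $[v_0,\infty)$. On $[s,v_0]$, $F$ is concave and nonnegative at both ends, so it is nonnegative there too. ∎

The next lemma is the central step.

**Lemma B.3** (Noise and blur). *Let $\varphi_j:\mathcal Z_j\to\mathcal Z_j$ be independent random maps. Write $\varphi(z)=(\varphi_j(z_j))_j$ and*
$$D=\mathbb E_{z\sim\mu}\Big[-\ln\Pr_\varphi\big(\sigma(\varphi(z))=\sigma(z)\big)\Big].$$
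*Independently for each $j$, let $\pi_j$ be the partition into fibres of $\varphi_j$ with probability $s$, and the partition into singletons otherwise. Then $h(\pi)\le\theta_sD$.*

*Proof.* Assume $D<\infty$. Let $P_j$ be the law of $\varphi_j$ and $P=\bigotimes_jP_j$. For $z$ in the support of $\mu$, let $R_z$ be $P$ conditioned on $\sigma(\varphi(z))=\sigma(z)$. By (1), $D=\mathbb E\,\mathrm{KL}(R_z\|P)$.

**Step 1: a coupling.** Draw $z\sim\mu$. For $j=1,\dots,k$ in order, we draw a map $\chi_j$, a bit $b_j$, and a variable $\psi_j$ that is either a map or a special value $*$.

Given $z$ and the earlier draws, let $r_j$ be the law of the $j$th map under $R_z$, conditioned on the earlier maps being $\chi_1,\dots,\chi_{j-1}$. For $w$ in the support of $P_j$, put
$$v_j(w)=r_j(w)/P_j(w),\qquad u_j(w)=\min\{r_j(w),\,sP_j(w)\}.$$
Let $(\chi_j,b_j)$ equal $(w,1)$ with probability $u_j(w)$, and $(w,0)$ with probability $r_j(w)-u_j(w)$.

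If $b_j=1$, set $\psi_j=\chi_j$. If $b_j=0$, draw $\psi_j$ with weight $sP_j(w)-u_j(w)$ on each $w$ and weight $1-s$ on $*$. These weights sum to $1-\sum_wu_j(w)$, which is the conditional probability that $b_j=0$.

The construction has two properties.

- Given $z$, the tuple $\chi$ has law $R_z$. Hence $y=\sigma(\chi(z))$ almost surely.
- Given $z$ and all earlier draws, $\psi_j$ equals $w$ with probability $sP_j(w)$ and $*$ with probability $1-s$. Hence the $\psi_j$ are independent of each other and of $z$. We may therefore take $\pi_j$ to be the fibres of $\psi_j$, with singletons when $\psi_j=*$.

The chain rule for relative entropy gives
$$D=\sum_j\mathbb E\sum_wP_j(w)\,\xi(v_j(w)).\tag{4}$$

**Step 2: the cost of the coupling.** Call $j$ *bad* if $b_j=0$ and $\psi_j\ne*$, and let $J$ be the number of bad indices. The conditional probability that $j$ is bad is $\sum_wP_j(w)(s-v_j(w))_+$. By Lemma B.2 and (4),
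$$\mathbb EJ\le\frac{s}{\xi(s)}\,D.\tag{5}$$

Let $M=(\chi,b)$. Let $P^\circ$ be the law under which $\chi\sim P$ and, independently, the bits are independent Bernoulli$(s)$. Since $P^\circ$ does not depend on $z$,
$$I(z;M)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(M|z)\,\|\,P^\circ\big).$$
Given $z$ and the earlier coordinates of $M$, the pair $(\chi_j,b_j)$ has masses $u_j$ and $r_j-u_j$. The corresponding masses under $P^\circ$ are $sP_j$ and $(1-s)P_j$. The chain rule, Lemma B.2 and (4) give
$$I(z;M)\le\sum_j\mathbb E\sum_wP_j(w)\,\xi_s(v_j(w))\le KD.\tag{6}$$

**Step 3: a finer partition.** Let $\pi'_j$ be the fibres of $\chi_j$ if $b_j=1$, and singletons otherwise. Then $\pi'$ is a function of $M$, and the map $\chi$ is constant on each cell of $\pi'$.

Since $y=\sigma(\chi(z))$, the pair $(M,\pi'(z))$ determines $y$. The conditional law of $z$ given this pair is therefore supported on $A_y$. Using (1), and then the chain rule for the partition $\pi'$ with $M$ fixed,
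$$\begin{aligned}
\mathbb E\big[-\ln\mu(A_y\mid\pi'(z))\big]
&\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid M,\pi'(z))\,\|\,\mu(\cdot\mid\pi'(z))\big)\\
&\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid M)\,\|\,\mu\big)=I(z;M).
\end{aligned}\tag{7}$$

**Step 4: returning to $\pi$.** The partitions $\pi_j$ and $\pi'_j$ agree unless $j$ is bad. So $\pi'(z)$ arises from $\pi(z)$ by fixing the $J$ bad coordinates at their values in $z$, one at a time. Every intermediate set is a product set containing $z$, and $\mu(z)>0$. Each step thus keeps at least a fraction $\beta$ of the mass, and
$$\mu(A_y\mid\pi(z))\ge\frac{\mu(A_y\cap\pi'(z))}{\mu(\pi(z))}\ge\beta^J\mu(A_y\mid\pi'(z)).$$
Take negative logarithms and expectations. By (5), (6) and (7),
$$h(\pi)\le KD+\frac{s\ln(1/\beta)}{\xi(s)}\,D=\theta_sD.\qquad∎$$

**Proof of the theorem.** Apply Lemma B.1 independently to each $Q_j$, and let $\pi$ be the blur of Lemma B.3. Because the task and the model are factorized,
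$$\mathbb E[f(A_y|x)\mid z]=\sum_{z'\in A_y}\prod_jQ_j(z'_j|z_j)=\Pr_\varphi\big(\sigma(\varphi(z))=\sigma(z)\big).$$
Jensen's inequality gives $D\le\mathcal L_{nesy}$. Hence
$$h(\pi)\le\theta_s\mathcal L_{nesy},\qquad\mathrm{amb}(\pi)\le\Gamma(\theta_s\mathcal L_{nesy}).\tag{8}$$

Split the event that $a$ shares its fibre with another symbol according to the value $c=\varphi_j(a)$. Lemma B.1 gives
$$\mathrm{amb}(\pi)\ge\frac s2\sum_j\sum_a\mu_j(a)\sum_c\min\Big\{Q_j(c|a),\ \max_{a'\ne a}Q_j(c|a')\Big\}.\tag{9}$$

(i) Choose $\tau_j(c)\in\arg\max_{a'}Q_j(c|a')$. Whenever $\tau_j(c)\ne a$, the minimum in (9) equals $Q_j(c|a)$. So $\mathrm{amb}(\pi)\ge\frac s2\mathrm{Err}(f)$, and (8) gives the claim.

(ii) For $c\ne a$, take $a'=c$. The minimum in (9) is then at least $\min\{Q_j(c|a),\rho\}\ge\rho\,Q_j(c|a)$. Thus
$$\mathrm{amb}(\pi)\ge\frac{s\rho}2\sum_j\mathbb E[1-f_j(z_j|x_j)].$$
By convexity, $-\ln p\le(1-p)\ln(1/\alpha)/(1-\alpha)$ for $p\in[\alpha,1]$. Therefore
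$$\mathcal L=\sum_j\mathbb E[-\ln f_j(z_j|x_j)]\le\frac{2\omega}s\,\mathrm{amb}(\pi).\tag{10}$$
Combine this with (8). The linear bound follows from $s=1/4$ and $\Gamma(t)\le\Lambda t$. ∎

### B.3. Proof of Theorem 4.5

Choose a blur with $h(\pi)\le t$ and $\mathrm{amb}(\pi)=\Gamma(t)$. Since the input laws have no atoms, we can realize $\pi_j$ as a function of $x_j$ that has the prescribed law conditionally on each value of $z_j$. The $\pi_j$ are then independent of each other and of $z$.

(i) Define $p_j(c|x_j)=\mu_j(c\mid\pi_j(z_j))$. This is a function of $x_j$, because $z_j=g_j(x_j)$. As $\mu$ is a product measure, the product model is $p(\cdot|x)=\mu(\cdot\mid\pi(z))$. Its NeSy loss is $h(\pi)\le t$.

Given $\pi_j$ and the block $B=\pi_j(z_j)$, the symbol $z_j$ and a sample $z'_j\sim p_j(\cdot|x_j)$ are independent with law $\mu_j(\cdot|B)$. If $|B|>1$, every mass of this law is at most $1-\zeta$. So for any maps $\tau_j$,
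$$\sum_j\Pr\big(\tau_j(z'_j)\ne z_j\big)\ge\zeta\,\Gamma(t).\tag{11}$$

(ii) Let $f_j(c|x_j)=\rho\,\mathbb I(c=z_j)+(1-\rho)p_j(c|x_j)$. Then $f\in\mathcal F_{\alpha,\rho}$. By $-\ln v\ge1-v$ and (11) with identity maps,
$$\mathcal L\ge(1-\rho)\sum_j\mathbb E[1-p_j(z_j|x_j)]\ge(1-\rho)\zeta\,\Gamma(t).$$

Let $T$ contain each index independently with probability $1-\rho$. Let $\pi^T$ keep $\pi_j$ for $j\in T$ and use singletons elsewhere. Expanding the product gives $f(\cdot|x)=\mathbb E_T\,\mu(\cdot\mid\pi^T(z))$. By Jensen's inequality, and because $\pi^T$ refines $\pi$,
$$\mathcal L_{nesy}\le H\big(y\mid\pi,T,\pi^T(z)\big)\le h(\pi)\le t.\qquad∎$$

### B.4. Proof of Theorem 4.6

For $f\in\mathcal F_{\alpha,\rho}$ we have $f(A_y|x)\ge f(z|x)\ge\alpha^k$, so $0\le\ell_f\le k\ln(1/\alpha)$. By (2), with probability at least $1-\delta$,
$$\mathcal L_{nesy}\le\hat{\mathcal L}_{nesy}+\Delta_N\quad\text{for all }f\in\mathcal F.$$
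Apply Theorem 4.4(ii), use that $\Gamma$ is nondecreasing, and subtract $\hat{\mathcal L}_{nesy}$. ∎

### B.5. Proof of Theorem 5.1

Since $\Phi$ is supported on $A_y$, (1) gives
$$\ell_f(x,y)\le\mathrm{KL}\big(\Phi\|f(\cdot|x)\big)=\mathbb E_{\bar z\sim\Phi}[-\ln f(\bar z|x)]-H(\Phi).\tag{12}$$

(i) Averaging over the sample gives $\hat{\mathcal L}_{nesy}\le\hat{\mathcal L}_{ABL}-\hat H_\Phi$. Substitute this into $\mathcal L\le G\Lambda(\hat{\mathcal L}_{nesy}+\Delta_N)$.

(ii) Use the variational inequality $\mathbb E_\nu v\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^v$. It gives
$$\mathbb E_{\bar z\sim\Phi}\,d_H(\bar z,z)\le\mathrm{KL}\big(\Phi\|f(\cdot|x)\big)+\sum_j\ln\Big(1+(e-1)\big(1-f_j(z_j|x_j)\big)\Big).$$
The sum is at most $-(e-1)\ln f(z|x)$. Take expectations and use $\mathcal L\le G\Lambda\mathcal L_{nesy}\le G\Lambda(\mathcal L_{ABL}-H_\Phi)$, where the last step is (12). ∎

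### B.6. Proof of Proposition 7.1

(i) Let $U$ and $V$ be the summands, with leading zeros allowed, and let $\pi$ be deterministic. Given the cell $\pi(z)$, the summands are independent. Hence
$$h(\pi)\ge\max\{H(U\mid\pi(z)),\,H(V\mid\pi(z))\}\ge\tfrac12H(z\mid\pi(z))\ge\tfrac{\ln2}2\,\mathrm{amb}(\pi).$$
With $\beta=1/10$, we get $G\Lambda\le16(2+\ln10)\,\omega/\ln2<100\,\omega$.

(ii) Merging all digits at every position gives $\mathrm{amb}=k$ and $h\le\ln(9k+1)$. This proves the bound on $\Lambda$.

Now take any blur. Let $n$ be the number of ambiguous positions, and let $A=\mathbb En$. We may assume $A>0$. Given the cell, each ambiguous digit is uniform on at least two values, so its law is a mixture of uniform laws on pairs.

Erdős (1945) showed that a sum of $n$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$. This is at most $(1+n)^{-1/2}$. Hence $h(\pi)\ge\frac12\mathbb E\ln(1+n)$.

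The variable $n$ is a sum of independent indicators, so $\mathbb En^2\le A+A^2$. The function
$$F(v)=\frac{\ln(1+v)}v=\int_0^1\frac{dr}{1+rv}$$
is convex and decreasing. Jensen's inequality under the law with weights $n/A$ gives
$$\mathbb E\ln(1+n)\ge A\,F(1+A)\ge\tfrac12\ln(1+A).$$
For the last step, use $A/(1+A)\ge\frac12$ if $A\ge1$, and $F(2)>\frac12$ if $A\le1$. Thus $A\le e^{4h(\pi)}-1$.

(iii) When the $Q_j$ coincide, the blur in (8) and (10) has identically distributed coordinates. It therefore hides each bit independently with some probability $p$, and $\mathrm{amb}(\pi)=pk$.

For independent bits and any index set $S$, the chain rule gives the standard bound
$$I(y;z_S)\le\sum_{j\in S}I(y;z_j\mid z_1,\dots,z_{j-1}).$$
Averaging over the visible set gives $H(y)-h(\pi)\le(1-p)H(y)$. So $\mathrm{amb}(\pi)\le k\,h(\pi)/H(y)$.

By (8) and (10) with $s=1/4$, we get $\mathcal L\le Gk\,\mathcal L_{nesy}/H(y)$. Finally, $k=\ln C/\ln2$, $G/\ln2<32\,\omega$, and
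$$H(y)=\mathbb E\ln\frac{C}{|A_y|}\ge\ln C-\ln(C-D_{KB}).\qquad∎$$
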